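# Differentiable reservoir filters: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Grigoryeva and Ortega's *Differentiable reservoir computing* asserts that a sufficiently contracting $C^1$ reservoir map induces a Lipschitz and Fréchet differentiable filter between sequence spaces with the same weighted norm. That theorem is false as stated: under its hypotheses, the filter is differentiable in this sense only when it is affine. We give a one-page proof of a corrected theorem, with no additional hypothesis on the reservoir and with the same constants. The echo state and fading memory conclusions hold unchanged, and the reservoir functional is continuously differentiable for the original norm. The filter is continuously differentiable after an arbitrarily small loss of weight in the target, and this is optimal. The accompanying converse and local statements are also disproved and repaired.

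**Key words:** reservoir computing, echo state property, fading memory property, weighted norm, Fréchet differentiability.

## 1 Introduction

**Context.** A ***reservoir system*** transforms inputs $z_t\in\mathbb R^n$ into states $x_t\in\mathbb R^N$ through the recursion

$$x_t=F(x_{t-1},z_t),\qquad t\in\mathbb Z_-=\{\dots,-2,-1,0\}.\tag{1.1}$$

It has the ***echo state property (ESP)*** when each input sequence admits exactly one solution in the class under consideration [Jaeg 01]. The solution map $U$ is then called the ***filter***, and $H(z):=U(z)_0$ the ***functional***. The ***fading memory property (FMP)*** [Boyd 85] is the continuity of $U$ for a norm

$$\|z\|_w:=\sup_{t\le0}\|z_t\|\,w_{-t}.$$

Here $w$ is a ***weighting sequence***, that is, $1=w_0>w_1>\cdots$ and $w_k\to0$. We write $\ell^w$ for the Banach space of sequences of finite norm, with values in $\mathbb R$, $\mathbb R^n$, or $\mathbb R^N$ according to the context, and we set $L_w:=\sup_k w_k/w_{k+1}$.

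**The existing results.** Grigoryeva and Ortega [Grig 19] study when $U$ inherits differentiability from $F$. All references to their statements are to the February 2019 arXiv version. They take $F$ of class $C^1$ with bounded derivative, assume $L_w<\infty$, and impose a contraction condition. With the notation

$$a:=\sup\|D_xF\|,\qquad b:=\sup\|D_zF\|,\qquad q:=aL_w,\qquad K:=\frac b{1-q},\tag{1.2}$$

these hypotheses read

$$F\in C^1(\mathbb R^N\times\mathbb R^n,\mathbb R^N),\qquad a,\,b,\,L_w<\infty,\qquad q<1.\tag{H}$$

Along a solution $(x,z)$ we write

$$A_t:=D_xF(x_{t-1},z_t),\qquad B_t:=D_zF(x_{t-1},z_t).$$

Their main result, Theorem 5.6, consists of the first three claims below. Its local companion, Theorem 5.1, is the fourth.

- **(G1)** If (H) holds and (1.1) has one solution in $\ell^w\times\ell^w$, then the ESP holds in $\ell^w$, and $U:\ell^w\to\ell^w$ is causal, time-invariant, and $K$-Lipschitz.
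- **(G2)** Under the same hypotheses, $U:\ell^w\to\ell^w$ is Fréchet differentiable, with derivative of norm at most $K$.
- **(G3)** Conversely, if a $C^1$ reservoir map has a unique filter that is differentiable at an input, then the operator $(Mv)_t:=A_tv_{t-1}$ has spectral radius less than one on $\ell^w$, and $\|A_0\cdots A_{-k+1}\|/w_k\to0$.
- **(L)** If $q<1$ is weakened to $L_w\sup_t\|A_t\|<1$ along one solution, then a locally Lipschitz filter exists on an $\ell^w$-neighborhood of its input and is differentiable at that input.

We know of no later proof or correction of (G2), (G3), or (L).

**Contributions of the paper.** *There is no proof of the theorem at its literal strength, because (G2), (G3), and (L) are false.* For (G2), take $F(x,z)=\tanh z$. Then $a=0$, the hypotheses hold, and $U(z)_t=\tanh z_t$. Coordinates are continuous on $\ell^w$, so a derivative of $U$ at $0$ would have to be the identity. However, the unit pulse $e^k$ at time $-k$ satisfies

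$$\|e^k\|_w=w_k\to0,\qquad\frac{\|U(e^k)-U(0)-e^k\|_w}{\|e^k\|_w}=1-\tanh1>0.\tag{1.3}$$

We prove the following instead.

- Claim (G1) holds in full, and no solution needs to be known in advance.
- The operator proposed as the derivative in (G2) exists and has norm at most $K$. It is the Fréchet derivative of $U$ in each coordinate. It is also the Fréchet derivative of $U:\ell^w\to\ell^{w'}$ whenever $w'_k/w_k\to0$, however slowly. These derivatives are continuous, which (G2) did not claim.
- For every non-affine filter, the condition $w'_k/w_k\to0$ is necessary. In particular, *(G2) holds exactly for affine filters*.
- Claim (G3) holds when the linearized system is uniformly reachable, and (L) holds on products of balls in place of $\ell^w$-neighborhoods.

The argument in [Grig 19] passes through a calculus of infinite product maps, the implicit function theorem in Banach spaces, and the local theorem. Our proof of the corrected theorem uses only the contraction principle and the mean value inequality. One scalar estimate, applied three times, yields the Lipschitz constant, the bound on the derivative, and differentiability itself.

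**Related work.** Several of the ideas have classical antecedents. Recovering smoothness by giving up some exponential weight is standard in invariant manifold theory [Vand 87, Pötz 04]. Proving differentiability by showing that an upper limit of difference quotients is contracted is in the spirit of the Lipschitz jets of [Hirs 77]. Our affine rigidity theorem parallels the degeneracy of differentiable superposition operators on $L^p$, for which see [Appe 90]. The repair of (G3) adapts the relation between input-output and exponential stability [Ande 69] and uses a summation argument of Datko type [Datk 72]. Within reservoir computing, the closest later result is [Grig 21], which obtains $C^1$ synchronizations on compact manifolds from $C^2$ reservoir maps. None of these results is invoked in our proofs.

**Organization.**

- Section 2 contains the one auxiliary lemma.
- Section 3 proves the corrected main theorem and its optimality.
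- Section 4 treats the converse and local statements, whose proofs are placed in the appendices.

## 2 Contracting recursions in weighted sequence spaces

Finite-dimensional spaces carry arbitrary fixed norms, and linear maps carry the induced operator norms. The ***time delay*** $(Tz)_t:=z_{t-1}$ and the coordinates satisfy

$$\|Tz\|_w\le L_w\|z\|_w,\qquad\|z_{-k}\|\le\|z\|_w/w_k\le L_w^k\|z\|_w.\tag{2.1}$$

A filter is ***time-invariant*** when $UT=TU$, and ***causal*** when $U(z)_t$ depends only on the entries $z_s$ with $s\le t$.

**Lemma 2.1.** *Let $a\ge0$ be such that $q=aL_w<1$.*

**(i)** *If $d,e\in\ell^w$ are nonnegative scalar sequences with $d_t\le a\,d_{t-1}+e_t$ for all $t$, then $\|d\|_w\le\|e\|_w/(1-q)$.*

**(ii)** *Let $X_t\subset\mathbb R^N$ be closed sets and let $f_t:X_{t-1}\to X_t$ be $a$-Lipschitz. Suppose that $\mathcal X:=\ell^w\cap\prod_tX_t$ contains a point $y$ with $(f_t(y_{t-1}))_t\in\ell^w$. Then the recursion $x_t=f_t(x_{t-1})$ has exactly one solution in $\mathcal X$.*

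**Proof.** By (2.1), $\|d\|_w\le q\|d\|_w+\|e\|_w$, which gives (i). Likewise, the map $x\mapsto(f_t(x_{t-1}))_t$ is $q$-Lipschitz for $\|\cdot\|_w$. It sends $y$ into $\mathcal X$, so it maps the closed set $\mathcal X$ into itself. The contraction principle gives (ii). ∎

## 3 Differentiability of globally defined reservoir filters

### 3.1 The main theorem

**Theorem 3.1 (ESP, FMP, and differentiability).** *Assume (H).*

**(i)** *For each $z\in\ell^w$, equation (1.1) has exactly one solution $U(z)\in\ell^w$. The filter $U:\ell^w\to\ell^w$ is causal, time-invariant, and $K$-Lipschitz. In particular, it has the FMP.*

**(ii)** *For $z,u\in\ell^w$, the linearization along $(U(z),z)$,*

$$v_t=A_tv_{t-1}+B_tu_t,\tag{3.1}$$

*has exactly one solution $v=\Lambda(z)u\in\ell^w$. The linear operator $\Lambda(z):\ell^w\to\ell^w$ has norm at most $K$.*

**(iii)** *Each coordinate $z\mapsto U(z)_t$, and in particular the functional $H$, is continuously Fréchet differentiable on $\ell^w$, with derivative $u\mapsto(\Lambda(z)u)_t$.*

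**(iv)** *If $w'$ is a weighting sequence with $w'_k/w_k\to0$, then $U:\ell^w\to\ell^{w'}$ is continuously Fréchet differentiable, and $DU(z)=\Lambda(z)$.*

**Proof. (i)** By the mean value inequality, $F$ is $a$-Lipschitz in $x$ and $b$-Lipschitz in $z$. Since $\|F(0,z_t)\|\le\|F(0,0)\|+b\|z_t\|$, Lemma 2.1(ii) applies with $X_t=\mathbb R^N$, $f_t=F(\cdot,z_t)$, and $y=0$. This defines $U(z)$.

Lemma 2.1(i), with $d_t=\|U(z)_t-U(z')_t\|$ and $e_t=b\|z_t-z'_t\|$, gives the Lipschitz constant $K$. The sequence $TU(z)\in\ell^w$ is a solution for the input $Tz$, so $UT=TU$ by uniqueness. Hence $U(z)_{-k}=H(T^kz)$, which shows causality.

**(ii)** Apply Lemma 2.1(ii) to $f_t(v)=A_tv+B_tu_t$ with $y=0$. Then apply Lemma 2.1(i) to $d_t=\|v_t\|$ and $e_t=b\|u_t\|$. Linearity follows from uniqueness.

**(iii)** Fix $z$. For $z'\ne z''$ put

$$r:=U(z')-U(z'')-\Lambda(z)(z'-z''),\qquad\delta_t:=\limsup_{z',z''\to z}\frac{\|r_t\|}{\|z'-z''\|_w}.$$

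Parts (i) and (ii) give $\|r\|_w\le2K\|z'-z''\|_w$, so $\delta\in\ell^w$.

Now fix $t$. By (i) and (2.1), the points $p'=(U(z')_{t-1},z'_t)$ and $p''=(U(z'')_{t-1},z''_t)$ tend to $p=(U(z)_{t-1},z_t)$, and $p'-p''=O(\|z'-z''\|_w)$. As $F$ is $C^1$,

$$U(z')_t-U(z'')_t=F(p')-F(p'')=DF(p)(p'-p'')+o(\|z'-z''\|_w).$$

Subtracting (3.1) with $u=z'-z''$, we obtain

$$r_t=A_tr_{t-1}+o(\|z'-z''\|_w).$$

Therefore $\delta_t\le a\,\delta_{t-1}$ for every $t$, and Lemma 2.1(i) with $e=0$ gives $\delta=0$.

Taking $z''=z$, we see that $U(\cdot)_t$ has the stated Fréchet derivative at the arbitrary point $z$. Moreover, $\delta_t=0$ says that, for each $\varepsilon>0$, the map $y\mapsto U(y)_t-(\Lambda(z)y)_t$ is $\varepsilon$-Lipschitz on an open ball around $z$. Its derivative has norm at most $\varepsilon$ on that ball, so the derivative of $U(\cdot)_t$ is continuous at $z$.

**(iv)** The inclusion $\ell^w\subset\ell^{w'}$ is continuous, because $w'/w$ is bounded. With $\eta_m:=\sup_{k\ge m}w'_k/w_k$ we have

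$$\|r\|_{w'}\le\max_{0\le k<m}\|r_{-k}\|+\eta_m\|r\|_w.$$

Since $\delta=0$, the upper limit of $\|r\|_{w'}/\|z'-z''\|_w$ is at most $2K\eta_m$ for every $m$, and so it is zero. Differentiability and continuity of the derivative follow as in the last paragraph of (iii). ∎

The proof needs no uniformity in $t$ for the $o(\cdot)$ terms, because the upper limit is taken at each fixed time before the supremum over times.

**Remark 3.2 (Differential input forgetting).** By (ii) and (iii), the partial derivative of $H$ with respect to $z_t$ has norm at most $Kw_{-t}$ at every input. Thus Theorem 5.13 of [Grig 19], which was deduced there from (G2), is true with its original constant.

**Remark 3.3 (Directional derivatives without loss of weight).** Set

$$R(z,u):=U(z+u)-U(z)-\Lambda(z)u.$$

Uniqueness in (3.1) gives $T\Lambda(z)=\Lambda(Tz)T$, and hence

$$TR(z,u)=R(Tz,Tu).\tag{3.2}$$

If $T^ku=0$, then only the last $k$ entries of $R(z,su)$ can be nonzero. Part (iii) then gives $\|R(z,su)\|_w=o(|s|)$ as $s\to0$. The maps $u\mapsto R(z,su)/s$ are all $2K$-Lipschitz, so this extends to the closure of the finitely supported sequences. Consequently, $U:\ell^w\to\ell^w$ has directional derivative $\Lambda(z)u$ whenever $\|u_t\|w_{-t}\to0$ as $t\to-\infty$, and in particular in every bounded direction.

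### 3.2 The loss of weight is necessary

**Theorem 3.4 (Affine rigidity).** *Assume (H). Let $w'$ be a weighting sequence such that $w'_k/w_k$ is bounded and does not tend to zero, for instance $w'=w$. The following are equivalent for $U:\ell^w\to\ell^{w'}$:*

**(i)** *$U$ is Fréchet differentiable everywhere.*

**(ii)** *$U$ is Fréchet differentiable at some bounded input.*

**(iii)** *$U$ is affine.*

**Proof.** Since $U$ is continuous, only (ii) $\Rightarrow$ (iii) needs an argument. Let $U$ be differentiable at a bounded input $z$. By Theorem 3.1(iii), the derivative is $\Lambda(z)$.

Choose $c>0$ and an infinite set of indices $k$ on which $w'_k\ge cw_k$. By a diagonal argument, we may assume that $T^kz$ converges coordinatewise along this set to a bounded sequence $\bar z$. These sequences are uniformly bounded and $w$ tends to zero, so the convergence also holds in $\ell^w$.

Let $u$ be bounded, and let $u^k$ be $u$ followed by $k$ zeros. Then $T^ku^k=u$ and $\|u^k\|_w\le w_k\sup_t\|u_t\|$. By (3.2), along the chosen indices,

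$$cw_k\|R(T^kz,u)_0\|\le w'_k\|R(z,u^k)_{-k}\|\le\|R(z,u^k)\|_{w'}=o(w_k).$$

Since $H$ is $C^1$, we can pass to the limit and obtain $R(\bar z,u)_0=0$.

For an arbitrary $u\in\ell^w$, let $\tilde u$ agree with $u$ at the last $k$ times and vanish before them. At time $-k$, each of the sequences $U(\bar z+u)-U(\bar z+\tilde u)$ and $\Lambda(\bar z)(u-\tilde u)$ has norm at most $KL_w^k\|u\|_w$. Each of the following $k$ steps multiplies this bound by $a$. Since $R(\bar z,\tilde u)_0=0$, it follows that

$$\|R(\bar z,u)_0\|\le2Kq^k\|u\|_w\quad\text{for all }k.$$

Thus $H(\bar z+u)=H(\bar z)+DH(\bar z)u$ for all $u\in\ell^w$. So $H$ is affine, and so is every coordinate $U(\cdot)_{-k}=H\circ T^k$. ∎

### 3.3 Examples

**Linear reservoirs.** If $F(x,z)=Ax+Cz$ and $\|A\|L_w<1$, then the filter is linear and (G2) holds.

**Echo state networks.** Let $F(x,z)=\sigma(Ax+Cz+\zeta)$ satisfy (H), with $\sigma$ bounded. Theorem 3.1 applies. The functional is bounded, so it is affine only if it is constant. Hence, unless the filter is constant, $U:\ell^w\to\ell^w$ is not differentiable at any bounded input.

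**The memoryless reservoir.** The example $F(x,z)=\tanh z$ locates the gap in [Grig 19]. Lemma 2.5(iii) of that paper deduces the differentiability of a map into $\ell^w$ from weighted bounds on the derivatives of its coordinates. Those bounds make the candidate derivative a bounded operator, but they do not control the remainders uniformly in time. The coordinates $z\mapsto\tanh z_t$ satisfy the hypotheses of that lemma, and (1.3) contradicts its conclusion.

The same example shows that Remark 3.3 cannot be extended to all directions. For $u_t=1/w_{-t}$ and $s\ne0$,

$$\|U(su)/s-u\|_w\ge\lim_{k\to\infty}\bigl|w_k\tanh(s/w_k)/s-1\bigr|=1.$$

## 4 The converse and the local statements

### 4.1 Necessary conditions for differentiability

**Example 4.1 (Failure of (G3)).** Let $F(x,z)=\frac12\tanh x$ and $w_k=4^{-k}$. Every solution satisfies $|x_t|\le2^{-k}|x_{t-k}|\le2^{-k}$ for all $k$, so it vanishes. The ESP holds, and the filter $U=0$ is differentiable. Nevertheless, $M=T/2$ has spectral radius $2$, and $|A_0\cdots A_{-k+1}|/w_k=2^k$.

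The derivative of a filter only detects the state directions that the input can excite. To express this, write $\Phi(t,s):=A_t\cdots A_{s+1}$ for $s<t$, and $\Phi(t,t):=I$. The linearization is ***uniformly reachable*** if there are constants $m$ and $C$ such that, for every $s\le0$, every $\xi\in\mathbb R^N$ has a representation

$$\xi=\sum_{s-m<j\le s}\Phi(s,j)B_ju_j,\qquad\|u_j\|\le C\|\xi\|.\tag{4.1}$$

**Theorem 4.2 (Corrected converse).** *Let $F$ be $C^1$, let $V\subset\ell^w$ be open, and let $U:V\to\ell^w$ be a causal map that assigns a solution of (1.1) to each input. Suppose that the coordinates of $U$ are differentiable at $z^0\in V$, and that their derivatives form a bounded operator $\Lambda:\ell^w\to\ell^w$. Then, along $(U(z^0),z^0)$,*

$$\sup_{t\le0}\ \sum_{s\le t}\|\Phi(t,s)B_s\|\,\frac{w_{-t}}{w_{-s}}<\infty.\tag{4.2}$$

*If the linearization is also uniformly reachable, then both conclusions of (G3) hold.*

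The hypothesis on the derivatives holds whenever $U$ is Fréchet differentiable at $z^0$. It also holds for all the filters in Theorem 3.1.

### 4.2 Local persistence of solutions

**Example 4.3 (Failure of (L)).** We use a network from [Grig 19, Section 5.2]:

$$F(x,z)=\sigma(2x+z),\qquad\sigma(s)=\frac s{\sqrt{1+s^2}}.$$

The constant $x^*=\sqrt3/2$ is a solution for the zero input, and $D_xF(x^*,0)=1/4$. Thus the hypotheses of (L) hold for $w_k=2^{-k}$.

Every solution satisfies $|x_t|<1$. For the input $4e^k$, we therefore have $x_{-k}>\sigma(2)>x^*$, and then $x_0>x^*$ by monotonicity. By symmetry, every solution for the input $-4e^k$ has $x_0<-x^*$. Both inputs tend to $0$ in $\ell^w$, so no selection of solutions is continuous at $0$.

A weighted neighborhood contains large pulses in the remote past, and these can move the state to another basin of attraction. Once they are excluded, the hypotheses of (L) suffice.

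**Theorem 4.4 (Corrected local persistence).** *Let $F$ be $C^1$ with bounded derivative, let $L_w<\infty$, and let $(x^0,z^0)\in\ell^w\times\ell^w$ be a solution along which $L_w\sup_t\|A_t\|<1$. Fix any $a$ with $\sup_t\|A_t\|<a<1/L_w$, and define $q$ and $K$ by (1.2) with this $a$. There are products of closed balls of positive radii,*

$$\mathcal X=\prod_t\overline B(x^0_t,\varepsilon_t)\subset\ell^w,\qquad\mathcal Z=\prod_t\overline B(z^0_t,\theta\varepsilon_t)\subset\ell^w,$$

*with the following properties.*

**(i)** *Each $z\in\mathcal Z$ has exactly one solution $U(z)\in\mathcal X$. The map $U$ is causal and $K$-Lipschitz for $\|\cdot\|_w$.*

**(ii)** *For $z\in\mathcal Z$, equation (3.1) defines an operator $\Lambda(z):\ell^w\to\ell^w$ of norm at most $K$. If $w'_k/w_k\to0$, then, as $z'\in\mathcal Z$ tends to $z$ in $\ell^w$,*

$$\|U(z')-U(z)-\Lambda(z)(z'-z)\|_{w'}=o(\|z'-z\|_w).$$

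**(iii)** *If the solution is bounded, or if $DF$ is uniformly continuous, then $\varepsilon_t$ can be taken independent of $t$. With this choice, $U$ is time-invariant whenever the solution is constant.*

## 5 Appendices

### 5.1 Proof of Theorem 4.2

The conclusions do not depend on the norms chosen in $\mathbb R^n$ and $\mathbb R^N$, so we use maximum norms. Let $u$ be finitely supported. By the chain rule, $\Lambda u$ solves (3.1), and by causality it vanishes before the support of $u$. Hence

$$(\Lambda u)_t=\sum_{s\le t}\Phi(t,s)B_su_s.$$

Fix $t$ and a matrix position $(i,l)$. On a finite window of times $s\le t$, let $u_s$ be the $l$-th basis vector multiplied by $\operatorname{sign}\bigl((\Phi(t,s)B_s)_{il}\bigr)/w_{-s}$, and let $u_s=0$ elsewhere. Then $\|u\|_w\le1$. Letting the window grow, we get

$$\sum_{s\le t}\bigl|(\Phi(t,s)B_s)_{il}\bigr|\,\frac{w_{-t}}{w_{-s}}\le\|\Lambda\|.$$

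Summing over $(i,l)$ proves (4.2).

Now assume uniform reachability. Applying $\Phi(t,s)$ to (4.1) gives

$$\|\Phi(t,s)\|\le C\sum_{s-m<j\le s}\|\Phi(t,j)B_j\|.$$

Put $\varphi(t,s):=\|\Phi(t,s)\|\,w_{-t}/w_{-s}$. We have $w_{-j}\le w_{-s}$ for $j\le s$, and each $j$ occurs for at most $m$ values of $s$. Thus (4.2) yields a constant $C'$ such that $\sum_{s\le t}\varphi(t,s)\le C'$ for all $t$. In particular, $\varphi\le C'$.

For $t-k\le j\le t$, it follows that

$$\varphi(t,t-k)\le\varphi(t,j)\,\varphi(j,t-k)\le C'\varphi(t,j).$$

Summing over these $k+1$ values of $j$ gives $\varphi(t,t-k)\le C'^2/(k+1)$. The case $t=0$ is the second conclusion of (G3). Since $(M^kv)_t=\Phi(t,t-k)v_{t-k}$, we also have $\|M^k\|\le C'^2/(k+1)$. So $M$ is bounded and has a power of norm less than one, which proves the first conclusion. ∎

### 5.2 Proof of Theorem 4.4

Since $a<1$, we can choose $\theta\in(0,1]$ with $a+b\theta\le1$. Using the continuity of $DF$ and proceeding backwards from $t=0$, choose radii $0<\varepsilon_{t-1}\le\varepsilon_t\le1$ such that

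$$\|D_xF\|\le a\quad\text{on }\overline B(x^0_{t-1},\varepsilon_t)\times\overline B(z^0_t,\varepsilon_t).$$

For $z\in\mathcal Z$, the map $F(\cdot,z_t)$ is $a$-Lipschitz on $\overline B(x^0_{t-1},\varepsilon_{t-1})$. It sends this ball into $\overline B(x^0_t,\varepsilon_t)$, because $a\varepsilon_{t-1}+b\theta\varepsilon_t\le\varepsilon_t$.

**(i)** Lemma 2.1(ii) with $y=x^0$ defines $U(z)$, and Lemma 2.1(i) gives the Lipschitz constant as before. If $z,z'\in\mathcal Z$ agree up to time $t$, then $\|U(z)_t-U(z')_t\|\le2a^k$ for every $k$. This proves causality.

**(ii)** Along $(U(z),z)$ we have $\|A_t\|\le a$ and $\|B_t\|\le b$. The construction of $\Lambda(z)$, the proof that $\delta=0$, and the estimate of $\|r\|_{w'}$ in Theorem 3.1 use only these bounds, the Lipschitz bound on $U$, and the fact that $F$ is $C^1$. They apply without change when $z'$ and $z''$ are restricted to $\mathcal Z$.

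**(iii)** In either case, $DF$ is uniformly continuous on the union of the sets $\overline B(x^0_{t-1},1)\times\overline B(z^0_t,1)$, so one radius serves for all $t$. If the solution is constant, then $T\mathcal X=\mathcal X$ and $T\mathcal Z=\mathcal Z$, and uniqueness gives $UT=TU$. ∎
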